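# HOW MUCH CAN A FIRST-FAILURE MONITOR BEAT A COIN? A SHARP BRIER-SKILL LAW FOR WARNING BURDEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first-failure monitor should warn on few conversations while letting a failure pass unwarned with probability at most $\alpha$. If a fraction $\pi$ of conversations fail, a coin tossed before the first turn meets this constraint with warning burden $1-\alpha/\pi$. We ask how much the best monitor can save over that coin. We answer the question for long conversations in the model behind propagated historical instability, where failures are driven by a latent Gaussian autoregression observed with noise. For every monotone link from instability to failure and every memory length, the optimal saving over $T$ turns is $(1+o(1))\,\alpha(1-\pi)B/(2\pi^2)+\tilde O(1/T)$, where $B$ is the Brier skill of the one-turn forecast. The saving therefore vanishes polynomially, with an exponent that we identify, even when turn-level AUROC tends to one. A geometric history kernel attains the optimum, and the critical memory length is of order $\log\log T$. The rule that attains it uses a threshold that rises linearly with the turn index, whereas a constant threshold on a linear score loses to the coin by a fixed margin.

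## 1 INTRODUCTION

Anonymous (2026) propose to warn of the first failure in multi-round LLM generation before the failing output is released. They fit a discrete-time hazard to current uncertainty and to a geometric average $H$ of earlier instability, and they calibrate a threshold on the fitted score. The average is motivated by a latent AR(1) process with noisy measurements. Their efficiency theory compares two oracle warning burdens, $W_0^*(\alpha)$ without history and $W_H^*(\alpha)$ with it. They prove $W_H^*\le W_0^*$ and obtain a strict improvement under a condition called cascade separation.

Neither oracle is evaluated in the AR(1) model, and neither is compared with a rule that observes nothing. One such rule warns at the first turn with probability $1-\alpha/\pi$ and otherwise stays silent. This coin is a serious competitor. In seven of the ten HalluHard cells reported at $\alpha=0.20$, it has a lower burden than the mean burden of the calibrated monitor at the same missed-warning rate (Section 5).

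> *Research Question: How much warning burden can the best possible monitor save over a coin, and which turn-level quantity determines the saving?*

The difficulty is that a monitor must wait for its evidence. Suppose each turn fails with probability $p$. After $t$ clean turns, a conversation carries about $pt$ less cumulative risk than a fresh one. A warning is better spent on it than on a fresh conversation only if its current risk $\lambda_t$ exceeds $pt$. This suggests a total saving proportional to
$$\sum_{t\ge1}\mathbb E(\lambda_t-pt)^+\approx\frac{\mathbb E\lambda_t^2}{2p}.$$
The calculation ignores that the latent state persists, that survival is informative, and that a rule with short memory can learn from its own silence. We prove that it nevertheless gives the exact leading term.

**Contributions.** **First**, we determine the oracle frontier of the working model, including the constant in the saving, for every monotone link and every memory length. We also give bounds valid at each finite horizon. **Second**, we find the largest possible saving over all such links and show that it is compatible with nearly perfect AUROC. **Third**, we settle the value of history in this model. A short geometric kernel is asymptotically optimal and can account for almost the whole saving, yet cascade separation with a fixed margin fails at long horizons. **Fourth**, we compute the limiting burden of constant thresholds and show that it exceeds that of the coin.

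## 2 Related Works

**Monitoring sequential generation.** The burden objective, the history feature and the working model are due to Anonymous (2026). Their Gaussian surrogate treats a summary of the finished conversation as a single observation, so it does not charge for waiting. Schirmer et al. (2026) calibrate a time-invariant alarm threshold, and Baidya et al. (2026) treat failure alerts as optimal stopping with a delay cost. De Negri et al. (2026) find empirically that response-level AUROC says little about early warning. Their chance baseline flags each token independently, which spreads its alarms over the response. Our coin acts at the first turn.

**Optimal alarms and rare events.** De Maré (1980) and Lindgren (1985) derive likelihood-ratio alarm regions for Gaussian level crossings at a given lead time. Their criteria concern individual alarms and crossings, whereas ours concerns the first alarm and the first failure of a whole trajectory. The polynomial decay of joint Gaussian tails is classical (Ledford & Tawn, 1996), and Ferro (2007) uses such tail laws to describe how forecast performance changes with rarity. Proposition 4.4 adapts the Poisson approximation for exceedances (Leadbetter et al., 1983).

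**The decision value of the Brier score.** Murphy (1966) showed that the Brier score measures the value of a forecast averaged over uniformly distributed cost–loss ratios; see also Schervish (1989). In our problem one user has one constraint, and the turn index supplies the averaging. We know of no earlier result that identifies an optimal first-failure frontier with Brier skill.

## 3 Methodology

**Problem Formulation.** A conversation has $T$ turns with failure indicators $E_t$. Let $\tau=\inf\{t\ge1:E_t=1\}$ and $\pi=\mathbb P(\tau\le T)$. A rule warns at a time $\sigma\in\{1,\dots,T,\infty\}$, using the features seen so far and an independent random seed. Let $\mathcal W=\{\sigma\le\min(\tau,T)\}$. The warning burden and the missed-warning risk are
$$W=\mathbb P(\mathcal W),\qquad R=\mathbb P(\tau\le T,\ \tau<\sigma).$$
For a class of rules and $0<\alpha<\pi$, let $W^*(\alpha)=\inf\{W:R\le\alpha\}$. The *saving* of the class is
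$$\mathcal A(\alpha)=1-\alpha/\pi-W^*(\alpha).$$

The *edge* of a single rule is $\mathcal E=1-R/\pi-W$. It is affine under mixing of rules and vanishes for every coin. Let $N_t=\prod_{i=t}^T(1-E_i)$ and $n_t=\mathbb EN_t$, with $N_t=1$ for $t>T$. Then $n_1=1-\pi$. On $\mathcal W$ we have $\mathbf 1\{\tau\le T\}=1-N_\sigma$, and therefore
$$\pi\mathcal E=\mathbb E[n_1-N_\sigma;\mathcal W].\tag{1}$$

**The Working Model.** We make the state-space model of Anonymous (2026) precise as follows. The latent instability $(\xi_t)_{t\in\mathbb Z}$ is centered Gaussian with $\operatorname{Cov}(\xi_t,\xi_{t+j})=\phi^{|j|}$, where $0<\phi<1$. Before response $t$ is released, the monitor sees
$$q_t=\xi_t+\nu_t,$$
where the $\nu_t$ are independent $N(0,s^2)$ variables and $s>0$. The proxy $q_t$ also serves as the current-turn feature.

Given all states and measurements, the $E_t$ are independent Bernoulli variables with means $g(\xi_t)$. The *link* $g:\mathbb R\to[0,1]$ is any nondecreasing function, and $p=\mathbb Eg(\xi_t)$. Turns after $\tau$ are only a bookkeeping device, since $W$ and $R$ do not depend on them.

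In asymptotic statements, $\phi$ and $s$ are fixed, $T\to\infty$, and $g=g_T$ satisfies
$$Tp\to\Lambda\in(0,\infty).$$
Then $\pi\to1-e^{-\Lambda}$ (Lemma 5). We fix $\alpha\in(0,1-e^{-\Lambda})$.

**Score Classes.** For $0\le L\le\infty$, let $Z_t=(q_{t-L},\dots,q_t)$. The class $\mathcal S_L$ consists of the rules $\sigma=\inf\{t\le T:Z_t\in A_t\}$. The measurable sets $A_t$ may depend on the seed, and they involve only coordinates with positive time index. We write $\mathcal A_L$ for the saving of this class.

Thus $\mathcal S_0$ is the propagation-oblivious class and $\mathcal S_\infty$ contains all monitors. The propagation-aware class $\mathcal S_H\subseteq\mathcal S_L$ uses only $(t,q_t,H_t)$ and the seed, where $H_t\propto\sum_{i=1}^{\min(L,t-1)}\rho^{i-1}q_{t-i}$.

**Forecast Skill.** Let $v_L=\operatorname{Var}\mathbb E[\xi_t\mid Z_t]$ and $\lambda_t=\mathbb E[g(\xi_t)\mid Z_t]$. For a standard Gaussian pair $(\xi,\xi')$ with correlation $v$, define
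$$B(v)=\mathbb E[g(\xi)g(\xi')]/p.$$
Two conditionally independent copies of $\xi_t$ given $Z_t$ have correlation $v_L$, so
$$B(v_L)=\mathbb E\lambda_t^2/p=\mathbb E[\lambda_t\mid E_t=1].\tag{2}$$
The Brier skill score of $\lambda_t$ is $1-\mathbb E(E_t-\lambda_t)^2/\{p(1-p)\}=(B(v_L)-p)/(1-p)$. It differs from $B(v_L)$ by at most $p$.

**Rising Warning Thresholds.** For a waiting time $t_0=o(T)$, specified in Appendix A.2, consider
$$\sigma^\circ=\inf\{t_0<t\le T:\lambda_t>pt\}.\tag{3}$$
We run this rule with the probability that makes the missed-warning risk equal to $\alpha$, and otherwise warn at turn 1.

## 4 Theoretical Results

All proofs are in Appendix B. We start with independent turns, where Brier skill controls the saving without any Gaussian assumption.

**Proposition 4.1 (Independent turns).** Let the pairs $(X_t,E_t)$ be i.i.d., with pre-response features $X_t$ in any measurable space. Put $\lambda_t=\mathbb P(E_t=1\mid X_t)$, $p=\mathbb E\lambda_t\in(0,1)$, $B=\mathbb E\lambda_t^2/p$ and $a=\alpha/\pi\in(0,1)$. For every $T$, the saving over all rules satisfies
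$$\frac{\min(a,1-a)}4\Big(\min\{\tfrac12,pT\}\,B-p\Big)\le\frac{\pi}{1-\pi}\,\mathcal A(\alpha)\le\frac B{1-p}.$$

From now on we use the working model.

**Theorem 4.2 (Brier-skill law).** For every sequence of nondecreasing links with $Tp\to\Lambda$ and every sequence of memory lengths $L=L_T\in\{0,1,\dots,\infty\}$,
$$W_L^*(\alpha)=1-\frac\alpha\pi-(1+o(1))\,\frac{\alpha(1-\pi)}{2\pi^2}\,B(v_L)+O\!\left(\frac{\log^CT}{T}\right),\tag{4}$$
where the exponent $C$ depends only on $\phi$ and $s$. The right side is attained by the randomized version of (3), run with memory $\min(L,\lceil\log^2T\rceil)$.

Persistence, noise and memory thus enter the leading term only through the number $v_L$. The next bound has no remainder.

**Proposition 4.3 (Finite horizons).** Let $\gamma=\sum_{j\ge0}\min(1,\phi^j/\sqrt{v_\infty})$. For every $T$, every nondecreasing link with $0<p<1$ and every $\alpha\in(0,\pi)$,
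$$\mathcal A_\infty(\alpha)\le\frac{\gamma^2\,p}{2\pi\,\mathbb P(\tau=T)}\,B(v_\infty).$$
In particular, a logistic link with fixed slope and $Tp\to\Lambda$ gives $\mathcal A_\infty(\alpha)=O(1/T)$.

Steeper links allow larger savings, up to a ceiling.

**Corollary 1 (Largest possible saving).** With $v=v_L$, every sequence of links satisfies
$$\mathcal A_L(\alpha)=O\Big(T^{-\frac{1-v}{1+v}}(\log T)^{-\frac v{1+v}}\Big).$$
This order is attained by the step link $g(x)=\mathbf 1\{x>u_T\}$. For that link, the AUROC of $q_t$ over the at-risk turns tends to one.

Let $k$ be the steady-state Kalman gain and $\rho_*=\phi(1-k)$ the decay rate of the filter.

**Corollary 2 (The value of history).**

(a) Suppose $\rho=\rho_*$, $L\le\log^2T$ and $\rho_*^{2L}\log T\to0$. Then, for every sequence of links, $W_H^*(\alpha)$ satisfies (4) with $v_\infty$ in place of $v_L$.

(b) For the step link, $\rho_*^{2L}\log T\to\infty$ implies $\mathcal A_L(\alpha)/\mathcal A_\infty(\alpha)\to0$.

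(c) For any links, any $\rho$ and $L$, and any fixed slack $0\le\varepsilon_0<1-e^{-\Lambda}-\alpha$,
$$W_0^*(\alpha+\varepsilon_0)-W_H^*(\alpha)\to-\varepsilon_0/(1-e^{-\Lambda}).$$

Parts (a) and (b) place the critical memory length at $\log\log T/\{2\log(1/\rho_*)\}$. The difference in (c) is the cascade-separation gap of Anonymous (2026). Their condition therefore fails at long horizons for every fixed positive margin.

Finally, we consider a constant threshold on a fixed linear score. An example is a logistic hazard in $q_t$ and $H_t$ with a flat turn baseline.

**Proposition 4.4 (Constant thresholds lose to the coin).** Fix $L<\infty$ and coefficients $c_i$, not all zero. Let $y_t=\sum_{i=0}^Lc_iq_{t-i}$ for $t>L$, with any fixed linear scores at the first $L$ turns. Among the rules $\inf\{t\le T:y_t>\eta\}$ with $R\le\alpha$, the least burden tends to $\alpha\mu/\Lambda$, where $\mu>0$ solves
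$$\frac{\Lambda}{\Lambda+\mu}\big(1-e^{-\Lambda-\mu}\big)=\alpha.$$
This limit is strictly greater than $1-\alpha/(1-e^{-\Lambda})$.

For $\pi=1/2$ and $\alpha=0.2$, the limit is about $0.76$, while the coin has burden $0.60$.

## 5 Experimental Results

We ran no new experiments. Table 1 adds the coin to the results that Anonymous (2026) report for their full model at $\alpha=0.20$. We estimate $\pi$ by the number of test events per test conversation in their Table A3. The values of $R$ and $W$ are from their Tables A13, A14, A16, A19, A28, A30, A32 and A34.

Table 1: Reported mean burden, and the burden of a coin at the same missed-warning rate.

| Risk set | Cell | $\pi$ | $R$ | Reported $W$ | Coin, $1-R/\pi$ |
|---|---|---|---|---|---|
| Full | Medical, Qwen | 0.580 | 0.192 | **0.627** | 0.669 |
| Full | Legal, Qwen | 0.720 | 0.168 | 0.789 | **0.767** |
| Full | Coding, Qwen | 0.783 | 0.139 | 0.843 | **0.823** |
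| Full | Research, Qwen | 0.380 | 0.154 | 0.684 | **0.595** |
| $t\ge3$ | Medical, Qwen | 0.400 | 0.174 | **0.469** | 0.565 |
| $t\ge3$ | Legal, Qwen | 0.517 | 0.186 | 0.650 | **0.640** |
| $t\ge3$ | Coding, Qwen | 0.567 | 0.180 | 0.703 | **0.682** |
| $t\ge3$ | Research, Qwen | 0.295 | 0.180 | 0.477 | **0.391** |
| $t\ge3$ | Medical, Llama | 0.619 | 0.138 | **0.712** | 0.777 |
| $t\ge3$ | Research, Llama | 0.626 | 0.157 | 0.776 | **0.749** |

The reported across-split standard deviations of $W$ range from 0.06 to 0.18, so we make no significance claim. On PRM800K their rule does beat the coin: their Table A40 gives burden 0.200, against about 0.26 for a coin at the implied failure rate. The HalluHard conversations have six turns, so the table motivates our question and does not test the asymptotics.

## 6 Discussion

Under stationary, noisily observed instability, the benefit of first-failure monitoring is governed by Brier skill. This supports reporting that score alongside AUROC and including the coin as a baseline. It also supports choosing the turn baseline for the warning objective, since (3) thresholds $\lambda_t/t$ even though the model has no time trend.

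The theorem assumes a fixed horizon, Gaussian dynamics and fixed $\phi<1$. It does not cover persistent differences in difficulty between conversations, which can give a saving that does not vanish. When $B$ is within a polylogarithmic factor of $1/T$, we bound the saving but do not identify its constant.

# APPENDIX

## A TECHNICAL DETAILS

### A.1 Gaussian Inequalities

Let $X$ be standard normal and $P_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}X)$. Norms of functions refer to the law of $X$. We use four published results.

**(G1)** (Nelson, 1973.) $\|P_rf\|_2\le\|f\|_{1+r^2}$. Consequently $\mathbb E[f(X)h(Y)]\le\|f\|_{1+r}\|h\|_{1+r}$ for a standard Gaussian pair with absolute correlation at most $r$.

**(G2)** (Lehec, 2016, sharpening Eldan & Lee, 2018.) For $f\ge0$, $0<r\le r_0<1$ and $y>1$,
$$\mathbb P\big(P_rf(X)>y\|f\|_1\big)\le\frac{C(r_0)}{y\sqrt{\log y}}.$$

**(G3)** (Borell, 1985.) For $v\in[0,1]$, among functions $g:\mathbb R\to[0,1]$ with Gaussian mean $p$, the indicator of a half-line maximizes $B(v)$.

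**(G4)** (Pitt, 1982.) Bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated.

### A.2 Scales and Conventions

Put $\ell=\lceil\log^2T\rceil$ and $d=2\ell$. A quantity is *negligible* if it is $O(T^{-c})$ for every $c$.

By the Markov property, the mutual information between all variables of turns $\le t$ and all variables of turns $\ge t+\ell$ is at most $-\frac12\log(1-\phi^{2\ell})$. By Pinsker's inequality, these two blocks are independent up to a negligible error in total variation. We call this *decoupling*.

A *summary* is a process $m_t=\sum_{i=0}^Lw_iq_{t-i}$ with
$$w_i\ge0,\quad\sum_iw_i\le1,\quad w_0\ge k/2,\quad\mathbb E[\xi_t\mid m_t]=m_t,\quad v:=\operatorname{Var}m_t\in[v_0,v_\infty].$$
The filter $\mathbb E[\xi_t\mid Z_t]$ is a summary by Lemma 1. Given a summary, write $\lambda_t=\mathbb E[g(\xi_t)\mid m_t]=P_{\sqrt v}\,g(m_t/\sqrt v)$ and $B=B(v)$. For the filter this agrees with Section 3. Let $\lambda$ have the law of $\lambda_t$, so that $\mathbb E\lambda=p$ and $\mathbb E\lambda^2=pB$.

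Let $\vartheta=\max(\phi,1-k^2s^2)<1$ and $\kappa=10(1+\vartheta)/(1-\vartheta)$. Define
$$D=B+p\ell^\kappa,\qquad M=(\log\ell)^{1/10},\qquad t_0=\lceil MD/p\rceil.$$
Lemma 2(a) shows that $D$ is polynomially small, so $\ell\ll t_0\ll T$. It also gives
$$B(v')\le\ell^{-10}D\qquad\text{for }0\le v'\le\vartheta v.\tag{5}$$
An error $o(D)$ is absorbed by the error terms of (4). All asymptotic estimates below are uniform over rules. We often use
$$\sum_{t\ge1}(x-bt)^+\le\frac{x^2}{2b}\qquad(x\ge0,\ b>0).\tag{6}$$

Finally, $N_t=(1-E_t)N_{t+\ell}-r_t$ with $0\le r_t\le\sum_{j=1}^{\ell-1}E_{t+j}$. Substitute this into (1) and decouple $N_{t+\ell}$ from the event $\{\sigma=t<\tau\}$. Up to a negligible error,
$$\pi\mathcal E=n_1\mathbb E[E_\sigma;\mathcal W]-\mathbb E\big[(n_{\sigma+\ell}-n_1)(1-E_\sigma);\mathcal W\big]+\mathbb E[r_\sigma;\mathcal W].\tag{7}$$

## B THEORETICAL DETAILS

### B.1 Proofs for Theoretical Results

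**Proof of Proposition 4.1.** Let $c_t=1-(1-p)^t$. By (1) and independence,
$$\pi\mathcal E=\sum_{t\le T}(1-p)^{T-t}\,\mathbb E[\lambda_t-c_t;\ \sigma=t\le\tau]\le\frac{1-\pi}{1-p}\sum_{t\ge1}\mathbb E(\lambda_t-c_t)^+.$$
Since $c_t\ge1-e^{-pt}$, every $x\in[0,1]$ satisfies
$$\sum_{t\ge1}(x-c_t)^+\le\frac1p\int_0^x\frac{x-c}{1-c}\,dc\le\frac{x^2}p.$$
A feasible rule has $1-\alpha/\pi-W\le\mathcal E$, which proves the upper bound.

For the lower bound take $\sigma=\inf\{t\le T:\lambda_t>2pt\}$. We have $\sum_t\mathbb P(\lambda_t>2pt)\le1/2$. Chebyshev's association inequality then gives
$$\mathbb P(\sigma\ge t,\tau\ge t)=\prod_{i<t}\mathbb E[1-\lambda_i;\ \lambda_i\le2pi]\ge\tfrac12(1-p)^{t-1}.$$
Using $c_t\le pt$ and $\lambda\le1$, we obtain
$$\frac{\pi\mathcal E}{1-\pi}\ge\frac14\sum_{t\le T}\mathbb E[\lambda;\lambda>2pt]\ge\frac14\mathbb E\Big[\lambda\min\Big(\frac\lambda{2p}-1,T\Big)\Big]\ge\frac14\big(\min\{\tfrac12,pT\}B-p\big).$$
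Use this rule with probability $w=\min(a,1-a)$ and a coin otherwise. Since $w\pi\le\alpha\le(1-w)\pi$, the coin can be chosen to make the total risk exactly $\alpha$. The mixture saves $w\mathcal E$. □

**Proof of Theorem 4.2.** By Lemmas 1 and 2(b), $B(v_\infty)-B(v_\ell)$ is negligible. Since the classes are nested, it suffices to bound the saving from above for $L\le\ell$ and $L=\infty$, and from below for $L\le\ell$.

*Upper bound on the saving.* Use the filter as the summary. Fix the seed and a rule in $\mathcal S_L$, and put $\mathcal C=\mathbb E[p\sigma;\mathcal W]$. For $1\le t\le T$ define
$$\chi_t=\mathbf 1\{\sigma>t-d,\ Z_t\in A_t,\ \tau\ge t\}.$$
This indicator forgets whether the rule was silent during the preceding $d-1$ turns. Since $Z_t\in A_t$ forces $\sigma\le t$,
$$\mathbf 1\{\sigma=t\le\tau\}\le\chi_t\le\mathbf 1_{\mathcal W}\mathbf 1\{\sigma\le t<\sigma+d\}.\tag{8}$$

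*Step 1: turns just after the warning contribute little.* Let $1\le j\le d$, let $f_t$ be $E_{t+j}$ or $\lambda_{t+j}$, and set $\hat f_t=\mathbb E[f_t\mid Z_t]$. The argument for (2) gives $\mathbb E\hat f_t^2=pB(v')$, where $v'$ is as follows.

- For $f_t=E_{t+j}$, we have $v'=\phi^{2j}v$.
- For $f_t=\lambda_{t+j}$, we have $v'=\operatorname{Var}\mathbb E[m_{t+j}\mid Z_t]\le v-k^2s^2$. This is because $m_{t+j}$ contains the fresh noise $w_0\nu_{t+j}$, with $w_0\ge k$.

In both cases (5) applies. Put $\epsilon=\ell^{-4}$ and use $\hat f_t\le\epsilon pt+(\hat f_t-\epsilon pt)^+$. Lemma 6, (8) and (6) give, up to negligible errors,
$$\mathbb E[f_\sigma;\mathcal W]\le\sum_t\mathbb E[\chi_t\hat f_t]\le\epsilon d(\mathcal C+pd)+\frac{\ell^{-10}D}{2\epsilon}=O(\ell^{-3})(\mathcal C+D).\tag{9}$$
The sum of these bounds over $j\le d$ is $o(\mathcal C+D)$.

*Step 2: replacing failures by forecasts.* Lemma 5 gives $n_{t+\ell}-n_1\ge(1-o(1))n_1pt$ for $t\le T$. Hence (7) and (9) imply
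$$\pi\mathcal E/n_1\le\mathbb E[(1+p\sigma)E_\sigma;\mathcal W]-\mathcal C+o(\mathcal C+D).$$
By Lemma 6 and (8), the expectation on the right is, up to a negligible error, at most
$$\sum_t(1+pt)\mathbb E[\chi_t\lambda_t]\le\mathbb E[(1+p\sigma)\lambda_\sigma;\mathcal W]+(1+pT)\sum_{j=1}^{d-1}\mathbb E[\lambda_{\sigma+j};\mathcal W].$$
The last sum is $o(\mathcal C+D)$ by (9). Splitting at $\lambda_\sigma=1/\ell$ and using Lemma 3,
$$\mathbb E[p\sigma\lambda_\sigma;\mathcal W]\le\mathcal C/\ell+pT^2\ell^2\,\mathbb E\lambda^3=o(\mathcal C+D).$$
Therefore
$$\pi\mathcal E/n_1\le\mathbb E[\lambda_\sigma;\mathcal W]-\mathcal C+o(\mathcal C+D).\tag{10}$$

*Step 3: summing over warning times.* Fix $\eta\in(0,1)$. Then
$$\mathbb E[\lambda_\sigma;\mathcal W]-(1-\eta)\mathcal C\le\mathbb E\max_{1\le t\le2t_0}\lambda_t+\sum_{2t_0<t\le T}\mathbb E\big[(\lambda_t-(1-\eta)pt)^+;\ \sigma>t_0\big].$$
The first term is $o(D)$ by Lemma 4. In the sum, $\lambda_t$ decouples from $\{\sigma>t_0\}$. When $L=\infty$, we first replace $\lambda_t$ by its version with memory $\ell$; their mean squared difference is $p\{B(v_\infty)-B(v_\ell)\}$, which is negligible.

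By (6), the sum is thus at most $\mathbb P(\sigma>t_0)B/\{2(1-\eta)\}+o(D)$. Markov's inequality gives $\mathbb P(\sigma>t_0)\le1-W+\mathcal C/(pt_0)$, and $B/(pt_0)\le1/M\to0$. With (10),
$$\frac{\pi\mathcal E}{n_1}\le\frac{(1-W)B}{2(1-\eta)}-(\eta-o(1))\,\mathcal C+o(D).$$
Drop the middle term for large $T$ and then let $\eta\downarrow0$. This gives
$$\pi\mathcal E\le\tfrac12(1-\pi)(1-W)B+o(D).$$
The inequality is affine in $(R,W)$, so it survives averaging over the seed. If $R\le\alpha$, then $1-W\le\alpha/\pi+\mathcal E\le\alpha/\pi+O(D)$. Substituting this back yields
$$\mathcal A_L(\alpha)\le\frac{\alpha(1-\pi)}{2\pi^2}B+o(D).$$

*Lower bound on the saving.* We argue for any summary with $L\le\ell$. Let $F_t=\{\lambda_t>pt\}$, and let all sums over $t$ range over $t_0<t\le T$. The burden of $\sigma^\circ$ is at most
$$\sum_t\mathbb P(F_t)\le\frac{\mathbb E[\lambda;\lambda>pt_0]}p\le\frac B{pt_0}\le\frac1M.\tag{11}$$

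*Step 4: flagged failures.* We have $\mathbb E[E_t;F_t]=\mathbb E[\lambda;\lambda>pt]$. The sum of this quantity over all positive integers $t$ lies in $[B-p,B]$. The terms $t\le t_0$ contribute $o(D)$ by Lemma 4. The terms $t>T$ contribute at most $\mathbb E\lambda^3/(p^2T)=o(D)$ by Lemma 3. Hence
$$\sum_t\mathbb E[E_t;F_t]=B+o(D).\tag{12}$$

*Step 5: earlier events are rare.* On $F_t\cap\{E_t=1\}$ we have $\sigma^\circ=\tau=t$, unless an earlier flag or failure occurred. We bound the part of (12) lost in each way.

- A flag at turn $t-j>t_0$, with $1\le j<d$, removes at most $\mathbb E[E_j\lambda_0]/p=B(\phi^jv)\le\ell^{-10}D$. Here we used stationarity, $\operatorname{Cov}(\xi_j,m_0)=\phi^jv$ and (5).
- A failure at turn $t-j$, with $1\le j<d$, removes at most $\mathbb E[\lambda_0E_0E_{-j}]/p\le T^{-\delta}B$, by Lemma 3.
- A flag or failure at some turn up to $t-d$ has probability at most $1/M+pt$, and it decouples from $(F_t,E_t)$. Up to a negligible error, it removes at most $B/M+\sum_tpt\,\mathbb E[\lambda;\lambda>pt]\le B/M+\mathbb E\lambda^3/p$.

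The total loss is $o(D)$. Thus $\mathbb E[E_{\sigma^\circ};\mathcal W]\ge B-o(D)$.

*Step 6: the cost of waiting.* Since $t_0\gg\ell$, Lemma 5 gives $n_{t+\ell}-n_1\le(1+o(1))n_1pt+O(p^2t^2)$. Moreover,
$$\sum_tpt\,\mathbb P(F_t)\le B/2+p,\qquad\sum_tp^2t^2\,\mathbb P(F_t)\le\mathbb E\lambda^3/p=o(D).$$
As $r_t\ge0$, (7) now gives $\pi\mathcal E(\sigma^\circ)\ge(1-\pi)B/2-o(D)$.

By (11), the risk $R^\circ$ of this rule is $\pi-o(1)$, which eventually exceeds $\alpha$. Run $\sigma^\circ$ with probability $\alpha/R^\circ$ and otherwise warn at turn 1. The mixture has risk $\alpha$ and saves
$$\frac\alpha{R^\circ}\,\mathcal E(\sigma^\circ)\ge\frac{\alpha(1-\pi)}{2\pi^2}B-o(D).$$
It uses only observed turns, because $t_0>L$. □

**Proof of Proposition 4.3.** Let $h_t(x)=\mathbb E[N_{t+1}\mid\xi_t=x]$ and $g_j=P_{\phi^j}g$. Two latent chains driven by the same innovations stay ordered. Hence
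$$h_t(y)-h_t(x)\le\sum_{j=1}^T(g_j(x)-g_j(y))^+.$$
Put $G_j(x)=\mathbb E(g_j(x)-g_j(X))^+$ and $G=g+\sum_{j=1}^TG_j$, which is nondecreasing. Averaging over $y$ gives
$$\mathbb E[N_t\mid\xi_t]\ge h_t(\xi_t)-g(\xi_t)\ge n_{t+1}-G(\xi_t).$$
Stationarity and reversibility give $n_{t+1}-n_t\ge n_2-n_1=\mathbb P(\tau=T)=:b$ for $t\le T$. Let $\hat G_t=\mathbb E[G(\xi_t)\mid Z_t]$ with $L=\infty$. By (1), the Markov property, Lemma 6 and (6),
$$\pi\mathcal E\le\sum_t\mathbb E[\hat G_t-bt;\ \sigma=t\le\tau]\le\frac{\mathbb E\hat G_1^2}{2b}.$$

Write $v=v_\infty$. Since $0\le G_j\le g_j$, the second moment of $\mathbb E[G_j(\xi_t)\mid Z_t]$ is at most $pB(\phi^{2j}v)\le pB(v)$. If $\phi^{2j}\le v$, it is also at most
$$\|G_j\|_2^2\le\operatorname{Var}g_j(X)=p\{B(\phi^{2j})-B(0)\}\le(\phi^{2j}/v)\,pB(v),$$
by the power series in Lemma 2(b). The triangle inequality gives $\mathbb E\hat G_1^2\le\gamma^2pB(v)$, which proves the bound.

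When $Tp\to\Lambda$, Lemma 5 gives $b/p\to e^{-\Lambda}$. A logistic link with fixed slope $\beta$ has $g(x)\le e^{\beta_0+\beta x}$ and $p\sim e^{\beta_0+\beta^2/2}$. Hence $B(v)\le\|g\|_2^2/p=O(p)$. □

**Proof of Corollary 1.** By (G3) and Theorem 4.2, it suffices to evaluate $B$ for the step link. Write $u=u_T$. Integrating the Gaussian densities gives
$$p\asymp u^{-1}e^{-u^2/2},\qquad\mathbb P(\xi>u,\xi'>u)\asymp u^{-2}e^{-u^2/(1+v)},$$
uniformly for $v\in[v_0,v_\infty]$. Since $u^2\sim2\log T$, their ratio has the stated order. This order dominates the remainder in (4).

At a first-failure turn, $q_\tau>u+\nu_\tau$, which tends to infinity in probability. Each turn is at risk and clean with probability at least $1-\pi$, so the law of $q_t$ on such turns remains tight. The AUROC therefore tends to one. □

**Proof of Corollary 2.** (a) Let $y_t=\sum_{i=0}^Lk\rho_*^iq_{t-i}$. For $t>L$ this is a linear combination of $q_t$ and $H_t$. By Lemma 1, it lies within $O(\rho_*^L)$ of the full filter in $L^2$. Hence $m_t=\mathbb E[\xi_t\mid y_t]$ equals $(1+O(\rho_*^L))y_t$, and its variance is $v_\infty-O(\rho_*^{2L})$.

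Since $k/(1-\rho_*)<1$ and $L\to\infty$, the process $m_t$ is a summary for large $T$. Steps 4–6 and Lemma 2(b) give the lower bound on the saving. The upper bound follows from $\mathcal S_H\subseteq\mathcal S_\infty$.

(b) By Corollary 1, the ratio is $O(\exp\{-c(v_\infty-v_L)\log T\})$ for some $c>0$. Lemma 1 gives $v_\infty-v_L\asymp\rho_*^{2L}$.

(c) Both classes contain the coin and lie in $\mathcal S_\infty$, whose saving tends to zero. □

**Proof of Proposition 4.4.** Fix any $\mu>0$ and choose $\eta$ so that $\mathbb P(y_t>\eta)=\mu/T$ for $t>L$. Then $\eta\to\infty$, and with probability $1-o(1)$ no flag or failure occurs in the first $3\ell$ turns.

For $t>L$, the score $y_t$ contains a noise term absent from all latent states and from every $y_i$ with $L<i<t$. All correlations between distinct variables among these scores and the states are therefore at most some $r<1$ in absolute value. By (G1), any two of the corresponding flags and failures occur together with probability $O(T^{-2/(1+r)})$.

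Let $b_t$ be the probability of no flag and no failure before turn $t$. Discard the $d$ turns before $t$ using the pair bound, and decouple the remaining turns. Uniformly for $3\ell<t\le T$,
$$\mathbb P(\sigma=t\le\tau)=\frac{\mu b_t+o(1)}T,\qquad\mathbb P(\tau=t<\sigma)=\frac{\Lambda b_t+o(1)}T.$$
These two probabilities sum to $b_t-b_{t+1}$, so $b_{\lceil xT\rceil}\to e^{-(\Lambda+\mu)x}$. Consequently
$$(R,W)\to(\Lambda,\mu)\,\frac{1-e^{-\Lambda-\mu}}{\Lambda+\mu}.$$
The limit of $R$ decreases continuously and strictly from $1-e^{-\Lambda}$ to $0$ as $\mu$ increases. Since $R$ and $W$ are monotone in $\eta$, the least feasible burden has the stated limit. Finally, direct integration shows that the limit of $\pi\mathcal E=\pi-R-\pi W$ equals
$$\int_0^1\mu e^{-(\Lambda+\mu)x}\big(e^{-\Lambda}-e^{-\Lambda(1-x)}\big)\,dx<0.\qquad\square$$

### B.2 Technical Lemmas and Proofs

**Lemma 1 (The filter).** The weights of $\mathbb E[\xi_t\mid Z_t]$ are nonnegative, sum to at most one, and satisfy $w_0\ge k>0$. For $L=\infty$ they are $w_i=k\rho_*^i$. Moreover, $0<v_0\le v_L\le v_\infty<1$ and $v_\infty-v_L\asymp\rho_*^{2L}$.

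*Proof.* Starting from $m^{(-1)}=0$ and $v_{-1}=0$, the Kalman recursion reads
$$m_t^{(L)}=k_Lq_t+\phi(1-k_L)m_{t-1}^{(L-1)},\qquad k_L=\frac{1-\phi^2v_{L-1}}{1-\phi^2v_{L-1}+s^2},\qquad v_L=1-s^2k_L.$$
Since $v_L$ increases, $k_L$ decreases to a limit $k\ge(1-\phi^2)/(1+s^2)$. This gives all claims but the last. Subtracting the limiting recursion gives
$$v_\infty-v_L=\phi^2(1-k_L)(1-k)(v_\infty-v_{L-1}).$$
Each factor is positive and at most $\rho_*^2$, so $k_L-k=O(\rho_*^{2L})$. Hence $\prod_L(1-k_L)/(1-k)>0$, which gives the matching lower bound. □

**Lemma 2 (Dependence of skill on correlation).**

(a) For $v,c\in[0,1]$, $\ p\le B(cv)\le p^{\frac{1-c}{1+c}}B(v)^{\frac{2c}{1+c}}$. In particular, $B(c)\le p^{\frac{1-c}{1+c}}$.

(b) $B(v)=\sum_{n\ge0}a_nv^n$ with $a_n\ge0$, $a_0=p$ and $\sum_na_n\le1$. For $v_0\le v'\le v\le v_\infty$ we have $B(v)-B(v')=O(v-v')$. If also $v-v'=o(1/\log T)$, then $B(v')\sim B(v)$.

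*Proof.* The series is the Hermite expansion, and $\sum_na_n=\|g\|_2^2/p\le1$. Its derivative is bounded on $[0,v_\infty]$. For a large constant $C$, the terms with $n>C\log T$ sum to $O(T^{-2})=o(p)$. Each other term changes by a factor $1-o(1)$ when $v-v'=o(1/\log T)$. This proves (b).

For (a), let $f=P_{\sqrt v}\,g$. By (G1) and Hölder's inequality,
$$pB(cv)=\|P_{\sqrt c}f\|_2^2\le\|f\|_{1+c}^2\le\{pB(v)^c\}^{2/(1+c)}.\qquad\square$$

**Lemma 3 (Triple coincidences).** There is $\delta>0$, depending only on $\phi$ and $s$, such that for large $T$, every summary and every $j\ge1$,
$$\mathbb E\lambda^3\le T^{-\delta}pB,\qquad\mathbb E[\lambda_0E_0E_{-j}]\le T^{-\delta}pB.$$

*Proof.* Add independent $N(0,1-v)$ variables to $m_0$ to obtain $\xi'$ and $\xi''$. Both expectations have the form $\mathbb E[g(\xi_0)g(\xi')g(\zeta)]$, with $\zeta=\xi''$ or $\zeta=\xi_{-j}$.

In the first case, $\operatorname{Cov}(\zeta,\xi_0+\xi')=2v$. In the second case, note that $v=\sum_iw_i\phi^i$ and $\phi^{|i-j|}-\phi^i\le1-\phi^j$. At $i=0$ this difference equals $-(1-\phi^j)$. Hence
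$$\operatorname{Cov}(\xi_{-j},\xi_0+\xi')=\phi^j+\sum_iw_i\phi^{|i-j|}\le1+v-2w_0(1-\phi^j).$$
In both cases, Gaussian regression therefore gives
$$\zeta=a\,\frac{\xi_0+\xi'}2+b(\xi_0-\xi')+\omega,\qquad0\le a\le1-4\epsilon,\quad|b|\le C,$$
for fixed $\epsilon,C>0$. Here $\omega$ is centered Gaussian, has variance at most one, and is independent of $(\xi_0,\xi')$.

Put $\Pi=pB$ and define $u>0$ by $\Pi=e^{-u^2/(1+v)}$. Then $u^2\ge\log(1/p)$. Monotonicity gives $g(x)^2\,\mathbb P(\xi_0>|x|,\xi'>|x|)\le\Pi$. Bounding the Gaussian density from below on $[|x|,|x|+1]^2$ yields
$$g(x)\le C\,\Pi^{1/2}\exp\Big\{\frac{(|x|+1)^2}{2(1+v)}\Big\}.\tag{13}$$

Let $\tilde{\mathbb P}$ have density $g(\xi_0)g(\xi')/\Pi$ with respect to $\mathbb P$. We must show that $\tilde{\mathbb E}g(\zeta)\le T^{-\delta}$. Under $\mathbb P$, the density of $(\xi_0,\xi')$ is proportional to
$$\exp\Big\{-\frac{x^2+y^2}{2(1+v)}-\frac{v(x-y)^2}{2(1-v^2)}\Big\}.$$
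By (13), its density under $\tilde{\mathbb P}$ is at most $C\exp\{|x|+|y|-v(x-y)^2/2\}$. For some $c>0$ and large $u$, each of the following events has $\tilde{\mathbb P}$-probability at most $e^{-cu^2}$.

- $\max(|\xi_0|,|\xi'|)>2u$. Since $g\le1$, the probability is at most $4e^{-2u^2}/\Pi$.
- $\xi_0+\xi'>2(1+\epsilon)u$. In the same way, the probability is at most $\Pi^{(1+\epsilon)^2-1}$.
- $|b(\xi_0-\xi')|>\epsilon u$ and $\max(|\xi_0|,|\xi'|)\le2u$. This follows from the density bound.
- $\omega>\epsilon u$. The law of $\omega$ is unchanged.

Outside these events, $\zeta\le(1-\epsilon)u$. By (13) and the definition of $u$, we have $g((1-\epsilon)u)\le e^{-cu^2}$, after decreasing $c$ if necessary. Hence $\tilde{\mathbb E}g(\zeta)\le5e^{-cu^2}\le5p^c$. □

**Lemma 4 (Early turns).** Both $\mathbb E\max_{1\le t\le2t_0}\lambda_t$ and $\sum_{t=1}^{2t_0}\mathbb E[\lambda;\lambda>pt]$ are $O(D/M)$.

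*Proof.* The sum is at most $\mathbb E[\lambda\min(\lambda/p,2t_0)]$. Both quantities are therefore at most $D/M+2t_0\,\mathbb E[\lambda;\lambda>D/M]$. Apply (G2) at the level $y=D/(Mp)\ge\ell$, and recall that $\sqrt{\log\ell}=M^5$:
$$\mathbb E[\lambda;\lambda>D/M]\le M^2D\,\mathbb P(\lambda>D/M)+\frac{\mathbb E\lambda^2}{M^2D}\le\frac{CM^3p}{\sqrt{\log\ell}}+\frac p{M^2}=O\Big(\frac p{M^2}\Big).$$
Since $t_0=O(MD/p)$, the claim follows. □

**Lemma 5 (The survival curve).** Uniformly for $1\le t\le T$, $\ n_{t+1}-n_t=(1+o(1))pn_t$. Hence $n_{t+1}=n_1e^{(1+o(1))pt}$ and $n_1\to e^{-\Lambda}$.

*Proof.* By (G4), $n_t\ge(1-p)^T$, which is bounded away from zero. We have $n_{t+1}-n_t=\mathbb E[E_tN_{t+1}]$. Replacing $N_{t+1}$ by $N_{t+\ell}$ changes this by at most $\sum_{j=1}^{\ell-1}pB(\phi^j)=o(p)$, by Lemma 2(a). Decoupling gives $\mathbb E[E_tN_{t+\ell}]=pn_{t+\ell}+o(p)$, and $0\le n_{t+\ell}-n_t\le\ell p$. The last claim follows from $n_{T+1}=1$. □

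**Lemma 6 (Survival does not raise risk).** Let $L\le\ell$ or $L=\infty$, and use the filter as the summary. Let $\mathcal G_t$ be generated by $Z_t$ and $(q_i)_{1\le i\le t-d}$, and let $I$ be a $\mathcal G_t$-measurable indicator. If $f_t$ is $E_{t+j}$ or $\lambda_{t+j}$ with $j\ge0$, then, up to a negligible error,
$$\mathbb E[If_t;\ \tau\ge t]\le\mathbb E\big[I\,\mathbb E(f_t\mid Z_t);\ \tau\ge t\big].$$
For $L=\infty$ there is no error, and $f_t$ may also be any bounded nondecreasing function of $\xi_t$.

*Proof.* On a finite interval of turns, the precision matrix of $\xi$ is tridiagonal with nonpositive off-diagonal entries. Conditioning on measurements $q_i$ in that interval only increases diagonal entries. So does conditioning on all earlier measurements. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus (G4) applies to $\xi$ conditionally on $\mathcal G_t$.

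Given $\xi$ and $\mathcal G_t$, the variables $\mathbf 1\{\tau\ge t\}$ and $f_t$ are independent. The first has mean $\prod_{i=1}^{t-1}(1-g(\xi_i))$, which is nonincreasing in $\xi$. The mean of the second is nondecreasing in $\xi$, because $g$ is nondecreasing and the filter weights are nonnegative. Therefore
$$\mathbb E[f_t\mathbf 1\{\tau\ge t\}\mid\mathcal G_t]\le\mathbb P(\tau\ge t\mid\mathcal G_t)\,\mathbb E[f_t\mid\mathcal G_t].$$
For $L=\infty$, $\mathcal G_t$ is generated by $Z_t$, and the proof is complete.

For $L\le\ell$, the pair $(Z_t,f_t)$ depends on turns $\ge t-\ell$, so it decouples from $(q_i)_{i\le t-d}$. Under exact independence, $\mathbb E[h\,(f_t-\mathbb E[f_t\mid Z_t])]$ would vanish for every $\mathcal G_t$-measurable $h$ with $|h|\le1$. It is therefore negligible, uniformly in $h$. Hence $\mathbb E[f_t\mid\mathcal G_t]$ and $\mathbb E[f_t\mid Z_t]$ differ negligibly in $L^1$, which proves the claim. □
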